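# Stability of Sequential Transfer Learning via $\ell_1$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer Lasso penalizes an estimate with weight $\alpha$ and its change from an initial estimate with weight $1-\alpha$. On a stream of batches, each output becomes the next initial estimate. We ask whether this feedback loop is stable, and find a sharp threshold. Consider Gaussian batches with $n$ samples and $p\gg n$ features, and let $L=\log(p/n)$. The critical weight satisfies $1-2\alpha_c\sim\sqrt{\log L/L}$. Above it, the mean squared error stays bounded. Below it, the mean squared error grows exponentially for every fixed regularization level, even if the environment is stationary and the first estimate is the true parameter. For $p=n^{1+o(1)}$, we also find the exact regularization level that separates divergence after polynomially many batches in $p/n$ from long-lasting accuracy.

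## 1 Introduction

Models in operation are refitted whenever data arrive, and it is convenient if each refit alters only a few coefficients. Takada and Fujisawa [1] proposed Transfer Lasso for this purpose. It shrinks toward two anchors, zero and an initial estimate. Their concept drift experiments apply it sequentially, with the previous output as the second anchor, while their theory concerns a single transfer. That theory bounds the new $\ell_2$ error by the old $\ell_1$ error, under an eigenvalue condition that itself depends on the old error. It does not tell whether errors accumulate.

In this paper, we ask whether repeated transfer can destroy a correct model although the environment never changes. For isotropic Gaussian features and a squared $\ell_2$ anchor, each update is a mean-square contraction plus noise, so the error stays bounded. Transfer Lasso behaves differently. Its stability is decided by

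$$r:=L\,\bar\Phi\big((1-2\alpha)\sqrt{2L}\big),\qquad L:=\log(p/n),\tag{1}$$

where $\bar\Phi$ is the upper tail of the standard normal distribution.

We obtain three results. First, if $r>1$, the mean squared error is bounded from every start, even under concept drift. Second, if $r<1$, it diverges from every start, at exponential rate at least $(1-r-o(1))/L$. This covers every fixed $\alpha<1/2$, and no fixed regularization level prevents it. Third, divergence is the typical behavior at ordinary regularization levels. For $p=n^{1+o(1)}$ and $\lambda=A\sigma\sqrt{2L/n}$, a sequence started at the truth diverges with high probability if $4\alpha(1-\alpha)A^2<1$. It remains accurate for a stretched-exponential time if $4\alpha(1-\alpha)A^2>1$.

Section 2 describes the recursion and earlier work, Section 3 states the theorems, and Section 4 concludes. Appendix A collects properties of a single update, and Appendix B contains all proofs.

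## 2 Methods

### 2.1 Sequential Transfer Lasso

We observe $y_k=X_k\beta^*+\varepsilon_k\in\mathbb R^n$ for $k=1,2,\dots$. Given $\hat\beta_0\in\mathbb R^p$, $\lambda>0$ and $\alpha\in[0,1]$, let

$$\hat\beta_k\in\operatorname*{argmin}_\beta\Big\{\frac1{2n}\|y_k-X_k\beta\|_2^2+\lambda\big(\alpha\|\beta\|_1+(1-\alpha)\|\beta-\hat\beta_{k-1}\|_1\big)\Big\}.\tag{2}$$

Any measurable choice of minimizer is allowed. We write $\rho:=1-2\alpha$ and $\|\cdot\|:=\|\cdot\|_2$.

### 2.2 Soft-Threshold Function and Error Feedback

Let $T_t(w;a)$ minimize $\frac12(b-w)^2+t(\alpha|b|+(1-\alpha)|b-a|)$ over $b$. This is the two-step threshold function of [1]. It satisfies $T_t(w;-a)=-T_t(-w;a)$, and for $a\ge0$,

$$T_t(w;a)=\begin{cases}w+t,&w\le -t,\\ 0,&-t\le w\le-\rho t,\\ w+\rho t,&-\rho t\le w\le a-\rho t,\\ a,&a-\rho t\le w\le a+t,\\ w-t,&w\ge a+t.\end{cases}\tag{3}$$

Thus a false coefficient enters at threshold $t$ and leaves at threshold $\rho t$.

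This suggests a heuristic reading of (1). An error spread over many coordinates looks like noise to the next batch. When the error is large, the update nearly interpolates it, with $t\approx\sqrt{2L}$. The new false coefficients add a fraction $1/L$ to the squared error, while a fraction $\bar\Phi(\rho t)$ of the old ones is removed. So $r$ is the ratio of removal to creation.

### 2.3 Related Work

A single transfer has been analyzed non-asymptotically [1], in fixed dimension [2], and by the replica method [3]. The same penalty appears in compressed sensing with prior information, where equal weights optimize a bound on the number of measurements [4]. These results do not follow errors through repeated updates.

For recursive sparse recovery, Zhan and Vaswani [5] give sufficient conditions for time-invariant error bounds of methods that pass on an estimated support. Guo, Li and Xue [6] give anytime bounds for a continual Lasso that retains the information in past batches. Recursion (2) retains only the last estimate.

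The closest work is that of Karpel, Evron, Meir and Soudry [7]. They study the case $\alpha=0$ for logistic regression, taking a proportional limit at a fixed horizon $T$. They prove polylogarithmic upper and lower bounds on the excess risk, the upper bound using $\lambda\asymp\sqrt{\log T}$. We treat squared loss, all $\alpha$, and infinite horizons at finite $n$, and we locate the boundary between boundedness and divergence. For $n=1$, $\alpha=0$ and $\lambda\to0$, (2) becomes the unit-step max-NLMS filter, whose stability was examined by Douglas [8].

The fraction $1/L$ matches the error $\sigma^2/\log(p/n)$ of a single minimum-$\ell_1$ interpolation, due to Wang, Donhauser and Yang [9]. Our reduction of one update to scalar equations follows the Gaussian min-max literature [10, 11]. We justify it by a Kac–Rice computation, a method also applied to convex estimators in [12]. The reduction is only a tool, and our contribution is the analysis of the recursion.

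## 3 Theoretical Properties

**Assumption 1 (Gaussian Batches).** The entries of $X_k$ are $N(0,1)$, those of $\varepsilon_k$ are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent. The support $S$ of $\beta^*$ satisfies $|S|\le\sqrt n$.

**Assumption 2 (High Dimension).** As $n\to\infty$, we have $p/n\to\infty$ and $\log p=n^{o(1)}$.

Both assumptions hold throughout. Parameters may depend on $n$ unless called fixed. In Theorems 1 and 2, the $o(1)$ terms and the required size of $n$ do not depend on $\lambda,\sigma,\beta^*$ or $\hat\beta_0$. Put $k_{\max}:=\exp(n^{1/60})$.

### 3.1 Stability Threshold

**Theorem 1 (Stability).** Suppose that $\liminf_n r>1$. For large $n$ and every $\lambda>0$, there is $K<\infty$, independent of $k$ and $\hat\beta_0$, such that

$$\big(E\|\hat\beta_k\|^2\big)^{1/2}\le\Big(1-\frac1{2p}\Big)^k\|\hat\beta_0\|+K\qquad\text{for all }k.$$

This remains true if $\beta^*$ is replaced by any bounded sequence of vectors $\beta_k^*$, each with at most $\sqrt n$ nonzero entries.

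**Theorem 2 (Divergence).** Suppose that $\limsup_n r<1$.

(i) For large $n$, every $\lambda>0$ and every $\hat\beta_0$,

$$\liminf_{k\to\infty}\frac1k\log E\|\hat\beta_k-\beta^*\|^2\ge\frac{1-r-o(1)}L>0.$$

(ii) Let $\hat\beta_0-\beta^*$ have $\lceil nL\rceil$ nonzero entries, all outside $S$, with a common magnitude of at least $\max\{\lambda,\sigma\sqrt{L/n}\}$. With probability tending to one, uniformly over $1\le k\le k_{\max}$,

$$\|\hat\beta_k-\beta^*\|^2=\|\hat\beta_0-\beta^*\|^2\exp\Big(\frac{1-r+o(1)}L\,k\Big).$$

The boundary $r=1$ corresponds to

$$\alpha_c=\frac12-\frac{\bar\Phi^{-1}(1/L)}{2\sqrt{2L}}=\frac12-\frac{1+o(1)}2\sqrt{\frac{\log\log(p/n)}{\log(p/n)}}.$$

A fixed $\alpha$ is therefore stable if and only if $\alpha\ge1/2$. On the other hand, the unchanging condition of [1] preserves a nonzero estimate under all sufficiently small residuals only if $\alpha<1/2$. The two properties coexist only in a shrinking window below $1/2$.

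### 3.2 Regularization Level and Time to Divergence

Theorem 2(i) concerns an expectation, which rare events can dominate. The next theorem describes typical trajectories started at the truth.

**Theorem 3 (Onset of Divergence).** Fix $\alpha\in[0,1/2)$ and $A>0$. Suppose that $p=n^{1+o(1)}$, $\lambda=A\sigma\sqrt{2L/n}$ and $\hat\beta_0=\beta^*$. The following hold with probability tending to one.

(i) If $4\alpha(1-\alpha)A^2>1+\zeta$ for a fixed $\zeta>0$, then $\|\hat\beta_k-\beta^*\|^2\le\sigma^2(n/p)^\zeta$ for all $k\le k_{\max}$.

(ii) If $4\alpha(1-\alpha)A^2<1$, there is $k_0\le(p/n)^{(A^2-1)_++o(1)}$ such that

$$\|\hat\beta_k-\beta^*\|^2\ge\sigma^2\exp\Big(\frac{1-o(1)}L(k-k_0)\Big)\qquad\text{for }k_0\le k\le k_{\max}.$$

If also $A>1$, then $\|\hat\beta_k-\beta^*\|^2\le\sigma^2/L$ for all $k\le(p/n)^{A^2-1-o(1)}$.

Sequential use thus requires inflating the level $\sigma\sqrt{2L/n}$ by $1/\sqrt{4\alpha(1-\alpha)}$. For $\alpha=0$, no constant suffices. The last statement shows that a long period of small errors does not certify stability.

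## 4 Conclusion

We determined when Transfer Lasso can be fed its own output indefinitely. The penalty toward zero must remove false coefficients as fast as the updates create them, which requires almost half of the total weight.

The thresholds are asymptotic and concern isotropic Gaussian designs. Theorem 3 is proved only for $p=n^{1+o(1)}$. We hold $(\lambda,\alpha)$ fixed over time, whereas the experiments in [1] retune them on every batch, and we make no claim that those experiments diverge.

## A Additional Theoretical Properties

### A.1 Scalar Form of One Update

Condition on the past. Write $\tilde\beta$ for the initial estimate, $\hat\beta$ for the new estimate, and $R(\beta)=\alpha\|\beta\|_1+(1-\alpha)\|\beta-\tilde\beta\|_1$. Let

$$\Delta=\tilde\beta-\beta^*,\qquad e=\hat\beta-\beta^*,\qquad \tau(\beta)^2=\frac{\sigma^2+\|\beta-\beta^*\|^2}n,$$

and put $\tilde\tau=\tau(\tilde\beta)$, $\tau=\tau(\hat\beta)$ and $\kappa=\tilde\tau/\tau$.

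Set $x=(e,\sigma)$, $\tilde x=(\Delta,\sigma)$ and $\bar X=[X,-\varepsilon/\sigma]$. The residual norm is $\ell=\|\bar Xx\|$. If $\ell>0$, define

$$t=n\lambda/\ell,\qquad g=x/\tau-\bar X^\top\bar Xx/\ell\in\mathbb R^{p+1}.$$

The KKT condition is $(g_j-e_j/\tau)_{j\le p}\in t\,\partial R(\hat\beta)$. Hence

$$\hat\beta_j/\tau=T_t(g_j+\beta_j^*/\tau;\ \tilde\beta_j/\tau),\qquad |e_j|/\tau\le|g_j|+t,\qquad\langle g,x\rangle=n\tau-\ell.\tag{4}$$

If $\ell=0$, the KKT condition says that $\hat\beta$ minimizes $R$.

**Lemma 4 (Gaussian Comparison).** For every Borel set $\mathcal B$,
$$P(\ell>0,\ g\in\mathcal B)\le2\sqrt{\pi n}\;P\big(N(0,I_{p+1})\in\mathcal B\big).$$

### A.2 Balance Equations

Let $\phi$ be the standard normal density. For $j\notin S$, put $u_j=|\tilde\beta_j|/\tilde\tau$. All sums below run over $j\notin S$. Let $U=\frac1n\sum u_j^2\le1$, and define

$$\gamma(t)=\frac{2(p-|S|)}n\bar\Phi(t),\qquad G(t)=2\int_0^\infty s\,\gamma(t+s)\,ds,$$

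$$D(\kappa,t)=\frac1n\sum\int_0^{\kappa u_j}2s\big[\bar\Phi(\rho t-s)+\bar\Phi(t+s)\big]ds,$$

$$V(\kappa,t)=\frac1n\sum\int_0^{\kappa u_j}\big[\phi(\rho t-s)-\phi(t+s)\big]ds.$$

The terms $G$ and $D$ measure the gain and the deletion of squared error. Since $|\rho|\le1$,

$$V\ge0,\qquad \bar\Phi(\rho t)\,\kappa^2U\le D\le\kappa^2U.\tag{5}$$

The hazard rate $\phi/\bar\Phi$ is increasing and lies in $[s,s+1]$ at $s\ge0$. Consequently,

$$G(t)\le\frac{2\gamma(t)}{t^2},\qquad G(t)\sim\frac{2\gamma(t)}{t^2}\ \ (t\to\infty),\qquad \gamma(\sqrt{2L}-1)\to\infty,\qquad\gamma(\sqrt{2L})\to0.\tag{6}$$

For the same reason, $\bar\Phi(t)/\bar\Phi(\rho t)$ is nonincreasing in $t\ge0$, and it is at most $e^{-(1-\rho^2)t^2/2}$ when $\rho\ge0$.

Put $B=n^{1/50}$ and $\psi_\omega(u)=\int_0^u(1+s)\min\{e^{\omega s},B\}\,ds$.

**Lemma 5 (Balance Equations).** Fix $\tilde\beta$ and $\omega\ge0$. For large $n$, there is an event $\mathcal E$ of probability at least $1-e^{-B}$ on which either $\ell=0$ or all of the following hold.

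(a) $\|g\|_\infty\le B$ and $|\langle g,\tilde x\rangle|\le B\|\tilde x\|$.

(b) For all $\kappa'\in[0,2]$ and $t'\in[0,B^2]$, with $T_j=T_{t'}(g_j;\kappa'\tilde\beta_j/\tilde\tau)$ and $M=\kappa'^2U+G(t')-D(\kappa',t')$,

$$\Big|\frac1n\sum T_j^2-M\Big|\le\frac{1+M}{n^{1/4}},\qquad\Big|\frac1n\sum g_jT_j-\gamma(t')-V(\kappa',t')\Big|\le\frac{1+M}{n^{1/4}},$$

$$\frac1n\sum\psi_\omega\big((|g_j|-t')_+\big)\le2\int_0^\infty\psi_\omega'(s)\gamma(t'+s)\,ds+n^{-1/4}.$$

(c) If the realized values satisfy $\kappa\le2$ and $t\le B^2$, then

$$1-\kappa^2=G-D-\frac{\|\Delta_S\|^2}{n\tau^2}+O(n^{-1/4}),\tag{7}$$

$$1-\frac\lambda{t\tau}=\gamma+V+O(n^{-1/4}).\tag{8}$$

In that case $\gamma\le1+o(1)$, $t\ge\sqrt{2L}-1$ and $G=O(1/L)$.

**Lemma 6 (Bounded Threshold).** Suppose that $\rho\ge L^{-1/2}$, $\|\Delta\|_\infty\le2B\tilde\tau$ and $\lambda\le B\tilde\tau$. Then $\ell>0$ almost surely. On $\mathcal E$, we have $t\le B^2$ and $|e_j|\le\max\{|\Delta_j|,B\tau\}$ for all $j$.

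### A.3 A Set of Growing Errors

An error concentrated on a few coordinates can be corrected by one batch. To prove divergence, we must therefore show that the error stays spread out. Define

$$\omega(\beta)=\max\{\sqrt{2L},\lambda/\tau(\beta)\}-L^{1/4},\qquad H(\beta)=\frac1n\sum\psi_{\omega(\beta)}\big(|\beta_j|/\tau(\beta)\big),$$

$$\mathcal F=\big\{\beta:\ \|\beta-\beta^*\|_\infty\le B\tau(\beta),\ \ H(\beta)\le L^{4/5}\big\}.$$

**Proposition 7 (Growth and Invariance).** Let $\tilde\beta\in\mathcal F$ and $\omega=\omega(\tilde\beta)$. Consider either of two cases.

- (I) $\limsup r<1$ and $\tilde\tau\ge\max\{\lambda,L\sigma/\sqrt n\}$.
- (II) $\rho>0$ is fixed, $L=o(\log n)$, and $\lambda/\tilde\tau\le A\sqrt{2L}$ for a fixed $A\ge1$ with $(1-\rho^2)A^2<1$.

For large $n$, with probability at least $1-e^{-B}$, we have $\hat\beta\in\mathcal F$ and, uniformly in $\tilde\beta$,

$$\log\frac{\tau^2}{\tilde\tau^2}=\begin{cases}(1-r+o(1))/L&\text{in case (I)},\\ \exp(L-\omega^2/2+o(L))&\text{in case (II)}.\end{cases}$$

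## B Proofs

### B.1 Proof of Lemma 4

Let $N=p+1$ and $W=\bar X^\top\bar X$. The vector $x$ minimizes $\frac12x^\top Wx+F(x)$, where $F(e,\sigma)=n\lambda R(\beta^*+e)$ and $F=\infty$ off the hyperplane $x_N=\sigma$. Thus $z:=-Wx\in\partial F(x)$.

For any pair $(x,z)$ with $\langle x,z\rangle<0$, put

$$\ell=\sqrt{-\langle x,z\rangle},\quad\theta=\frac x{\|x\|},\quad v=-\frac z\ell,\quad\chi=\langle\theta,v\rangle=\frac\ell{\|x\|},\quad g=\sqrt n\,\theta-v.$$

At the solution, these agree with the earlier $\ell$ and $g$.

*Injectivity.* Suppose that $z\in\partial F(x)$. We have $\sqrt n\|x\|-\langle g,x\rangle=\ell$ and $\ell(\sqrt n\,\theta-g)+z=0$. So $x$ minimizes the convex function

$$x'\mapsto\tfrac12\big(\sqrt n\|x'\|-\langle g,x'\rangle\big)_+^2+F(x').$$

This function is strictly convex near $x$, because $\ell>0$ and the norm is strictly convex on $\{x_N=\sigma\}$. Hence $g$ determines $x$, and then $z$.

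*Cells.* Partition the possible $x$ into finitely many cells. In a cell, the coordinates in a set $J$ range over open intervals on which $F$ is linear, so $z_J=c$ is fixed. The remaining coordinates $x_I$, including $x_N$, are fixed. Let $m=|J|$.

Cells with $m>n$ have probability zero on $\{\ell>0\}$. Indeed, they require $\bar X_J^\top(\bar Xx)=-c$ with $\bar Xx\ne0$. For $c=0$, this contradicts $\operatorname{rank}\bar X_J=n$. For $c\ne0$, it places $c$ in a uniformly random proper subspace.

*Density in a cell.* For $m\le n$, the equation $z_J=c$ has the unique solution $x_J=-W_{JJ}^{-1}(c+W_{JI}x_I)$. The change of variables $c\leftrightarrow x_J$ and Fubini's theorem show that $(x_J,z_I)$ has density

$$f=p_x(-z)\,E[\det W_{JJ}\mid Wx=-z]$$

on $\{\langle x,z\rangle<0\}$, where $p_x$ is the density of $Wx$ for deterministic $x$. This holds first for almost every $c$. It extends to every $c$ by testing against continuous compactly supported functions, since the solution and the expression computed below are continuous in $c$.

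For deterministic $x$, rotational invariance gives $v=\chi\theta+v_\perp$ and $W=vv^\top+W'$ with three independent components. Here $\chi^2\sim\chi_n^2$, the vector $v_\perp$ is standard normal on $\theta^\perp$, and $W'$ is Wishart with $n-1$ degrees of freedom and covariance $I_N-\theta\theta^\top$. Since $Wx=\|x\|\chi^2\theta+\ell v_\perp$,

$$p_x(-z)=\frac{\sqrt{2\pi}\,\chi^{n-1}}{2^{n/2}\Gamma(n/2)}\,\ell^{-N}\phi_N(v),$$

where $\phi_N$ is the standard normal density on $\mathbb R^N$. Let

$$d=\det(I_m-\theta_J\theta_J^\top)=\|\theta_I\|^2,\qquad Q=v_J^\top(I_m-\theta_J\theta_J^\top)^{-1}v_J=\|v_J\|^2+\frac{\langle\theta_J,v_J\rangle^2}d.$$

Whitening $W'_{JJ}$ and applying the Cauchy–Binet formula give

$$E[\det W_{JJ}\mid Wx=-z]=d\,\frac{(n-1)!}{(n-m)!}\,(n-m+Q).$$

*Jacobian.* For a variation $(\delta x_J,\delta z_I)$, put $\xi_J=\sqrt n\,\delta x_J/\|x\|$ and $\xi_I=\delta z_I/\ell$. Padding subvectors with zeros, differentiation gives

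$$\delta g=\xi-\theta\langle\theta_J,\xi\rangle+v\langle\eta,\xi\rangle,\qquad\eta=\frac{v_J/\sqrt n-\theta_I}{2\chi}.$$

With $\mu=\sqrt n\,\chi$, the determinant of this map of $\xi$ is

$$d(1+\langle\eta,v\rangle)+\langle\theta_J,v\rangle\langle\eta,\theta\rangle=\frac{d(\mu+Q)}{2\mu}.$$

Also $\phi_N(g)=\phi_N(v)e^{\mu-n/2}$. The pullback of the standard Gaussian measure to the cell therefore has density

$$f_0=\phi_N(v)\,e^{\mu-n/2}\,\mu^m\ell^{-N}\,\frac{d(\mu+Q)}{2\mu}.$$

Let $\pi_\mu(i)=e^{-\mu}\mu^i/i!$, with $\pi_\mu(-1)=0$. Division yields

$$\frac f{f_0}=\frac{2\sqrt{2\pi}\,\Gamma(n)\,e^{n/2}}{2^{n/2}\Gamma(n/2)\,n^{(n-1)/2}}\cdot\frac{Q\,\pi_\mu(n-m)+\mu\,\pi_\mu(n-m-1)}{Q+\mu}.$$

The second factor is at most one. The first is at most $2\sqrt{\pi n}$, because the remainder in Stirling's formula is decreasing. By injectivity the images of the cells are disjoint, and summing over cells proves the lemma. ∎

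### B.2 Proof of Lemma 5

Let $Z\sim N(0,1)$, $a\ge0$ and $T=T_t(Z;a)$. By (3), $P(T>s)$ equals $1-\bar\Phi(\rho t-s)$ for $0\le s<a$ and $\bar\Phi(t+s)$ for $s\ge a$. Also $P(T<-s)=\bar\Phi(t+s)$. Integrating these tails, and using Stein's identity for the second formula, we obtain

$$ET^2=a^2+4\int_0^\infty s\bar\Phi(t+s)ds-\int_0^a2s[\bar\Phi(\rho t-s)+\bar\Phi(t+s)]ds,$$

$$E[ZT]=2\bar\Phi(t)+\int_0^a[\phi(\rho t-s)-\phi(t+s)]ds.$$

Suppose first that $g$ is standard Gaussian. The three averages in (b) then have means $M$, $\gamma+V$ and $\int\psi_\omega'(s)\gamma(t'+s)ds$. Statement (a) fails with probability at most $2(p+2)e^{-B^2/2}$.

Clip each $g_j$ to $[-B,B]$. Since $\log p=n^{o(1)}$, this changes the means by $o(1/n)$. After clipping, $|T_j|\le2B^2$. Thus $T_j^2$ and $g_jT_j$ are bounded by $4B^4$, and their squares are bounded by $4B^4T_j^2$. The third summand lies in $[0,B^3]$. For fixed $(\kappa',t')$, Bernstein's inequality gives (b), with $n^{-1/4}$ halved, except with probability $O(\exp(-c\sqrt n/B^4))$.

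The function $T_t(w;a)$ is 1-Lipschitz in each of $t$ and $a$, and $u_j\le\sqrt n$. A grid of mesh $p^{-3}$, which has $O(B^2p^6)$ points, therefore makes (b) uniform. The total failure probability is at most $e^{-B^2/3}$. Lemma 4 transfers (a) and (b) to the actual $g$.

For (c), take $(\kappa',t')=(\kappa,t)$, so that $T_j=e_j/\tau$. Since $\sum T_j^2\le n$, (b) implies $M\le1+o(1)$. By (4), the coordinates in $S$ contribute $O(B^4/\sqrt n)$ to both $\|e\|^2/(n\tau^2)$ and $\langle g,x\rangle/(n\tau)$. The last coordinate contributes at most $B/\sqrt n$ to the latter. Now (7) and (8) follow from (b) and the identities

$$1-\kappa^2=\frac{\|e\|^2-\|\Delta_S\|^2}{n\tau^2}-\kappa^2U,\qquad\frac{\langle g,x\rangle}{n\tau}=1-\frac\lambda{t\tau}.$$

The final assertions follow from (8), $V\ge0$ and (6). ∎

### B.3 Proof of Lemma 6

For $\rho>0$, the unique minimizer of $R$ is $\tilde\beta$. Hence $\ell=0$ implies $y=X\tilde\beta$, a null event.

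Let $h=\hat\beta-\tilde\beta$. The triangle inequality, the KKT condition, and monotonicity of the gradient $x\mapsto x/\|x\|$ give, in turn,

$$t\rho\|h\|_1\le t\big(R(\hat\beta)-R(\tilde\beta)\big)\le\langle g_{1:p}-e/\tau,h\rangle\le\langle g_{1:p}-\Delta/\tilde\tau,h\rangle.$$

The right side is at most $3B\|h\|_1$. If $h\ne0$, then $t\le3B/\rho\le B^2$. If $h=0$, then $\ell\ge(n-B\sqrt n)\tilde\tau$ by (4) and Lemma 5(a), so $t\le2\lambda/\tilde\tau\le B^2$.

Finally, $T_t(w;a)$ lies between $w$ and $a$ when $\rho\ge0$. So $e_j$ lies between $\tau g_j$ and $\Delta_j$. ∎

### B.4 Proof of Proposition 7

In case (II), $r\to0$. Thus $\limsup r<1$ in both cases, which implies $\rho\sqrt L\to\infty$. We work on $\mathcal E$, where Lemma 6 gives $t\le B^2$. Note that $\|\Delta_S\|^2/(n\tilde\tau^2)\le B^2/\sqrt n$.

*Step 1: bounds from spreading.* Let $s_0=L^{-1/4}$. For $s>s_0$, we have $\psi_\omega'(s)\ge(1+s)L^5$. Also $\psi_\omega(u)\ge u$. Rescale the integrals in $D$ and $V$ to $[0,u_j]$ and split them at $s_0$. Since $H(\tilde\beta)\le L^{4/5}$, whenever $\kappa'\le2$ and $\rho t\ge2s_0$,

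$$\begin{aligned}D(\kappa',t)&\le\kappa'^2[\bar\Phi(\rho t-2s_0)+\bar\Phi(t)]+O(L^{-4}),\\ V(\kappa',t)&\le2L^{4/5}\phi(\rho t-2s_0)+O(L^{-4}).\end{aligned}\tag{9}$$

*Step 2: the error cannot collapse.* Let $\kappa'=\min\{\kappa,2\}$. By (3), $|T_t(w;ca)|$ is nondecreasing in $c\ge0$. Hence

$$1\ge\frac{\kappa'^2\sigma^2}{n\tilde\tau^2}+\frac1n\sum T_t(g_j;\kappa'\tilde\beta_j/\tilde\tau)^2.$$

Lemma 5(b) and (5) give $G(t)\le M\le1+o(1)$, which forces $t\ge\sqrt L$. By (9), $D(\kappa',t)=o(1)$. The display then yields $1\ge\kappa'^2-o(1)$, so $\kappa\le1+o(1)$.

Lemma 5(c) now applies. It gives $t\ge\sqrt{2L}-1$, and (7) gives $\kappa^2\ge1-O(1/L)$. By (8) and $\lambda/\tilde\tau=O(\sqrt L)$, we have $t\ge\lambda/\tilde\tau-1$. Thus

$$\kappa=1+o(1),\qquad t\ge\omega+L^{1/4}-1.\tag{10}$$

*Step 3: $V$ is negligible.* We claim that

$$\bar\Phi(\rho t-2s_0)\le(r+o(1))/L.\tag{11}$$

If $\rho>L^{-1/3}$, the argument of $\bar\Phi$ is at least $L^{1/6}$, and the claim follows. Otherwise, the argument is at least $\rho\sqrt{2L}-3L^{-1/4}$. The hazard rate below $\rho\sqrt{2L}$ is at most $2L^{1/6}$, so this shift multiplies the tail by $1+o(1)$. This proves (11).

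By (11) and the hazard bound, $\phi(\rho t-2s_0)=O(\sqrt{\log L}/L)$. So $V=o(1)$ by (9), and (8) becomes

$$\gamma(t)+\lambda/(t\tau)=1+o(1).\tag{12}$$

*Step 4: growth in case (I).* Here $\lambda/(t\tau)\to0$, so $\gamma\to1$. By (6), $t\le\sqrt{2L}$ and $G=(1+o(1))/L$. Since $U=1-o(1)$, the bounds (5), (9) and (11) give $D=(r+o(1))/L$. Equation (7) gives the stated growth.

*Step 5: growth in case (II).* Either $t\le\sqrt{2L}$, or $\gamma=o(1)$ and (12) gives $t\sim\lambda/\tilde\tau$. Together with (10), this shows $t\sim\omega$. Hence

$$G=\exp(L-\omega^2/2+o(L))\ge n^{-o(1)}.$$

Put $\omega'=\rho\omega/\max\{1,\kappa\}$. The Gaussian tail bound and $B\ge e^{\omega'^2/2}$ imply, for every $s\ge0$,

$$\bar\Phi(t+\kappa s)\le\bar\Phi(\rho t-\kappa s)\le e^{-\omega'^2/2}\min\{e^{\omega s},B\}.$$

Therefore $D\le16e^{-\omega'^2/2}H(\tilde\beta)$, and

$$D/G\le\exp\big((1-\rho^2)\omega^2/2-L+o(L)\big)\to0,$$

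because $\omega^2\le2A^2L$. Equation (7) gives $1-\kappa^2\sim G$, as required.

*Step 6: invariance.* In both cases we have shown that $\gamma\ge n^{-o(1)}$ and $1-\kappa\ge c\gamma/L$ for a constant $c>0$. In particular, $\tau\ge\tilde\tau$. So $\|e\|_\infty\le B\tau$ by Lemma 6, and $\omega(\hat\beta)\le\omega$.

For $j\notin S$, (3) gives $|\hat\beta_j|/\tau\le\max\{\kappa u_j,(|g_j|-t)_+\}$. Convexity gives $\psi_\omega(\kappa u)\le\kappa\psi_\omega(u)$. Using Lemma 5(b), the bound $\gamma(t+s)\le\gamma(t)e^{-ts}$ and (10),

$$\begin{aligned}H(\hat\beta)&\le\kappa L^{4/5}+2\gamma\int_0^\infty(1+s)e^{-(t-\omega)s}ds+n^{-1/4}\\&\le L^{4/5}-c\gamma L^{-1/5}+O(\gamma L^{-1/4})\le L^{4/5}.\end{aligned}$$

Thus $\hat\beta\in\mathcal F$. ∎

### B.5 Proof of Theorem 1

Fix $\epsilon\in(0,1)$ such that $r\ge1+2\epsilon$ for large $n$. Below, $K$ denotes constants depending only on $n,p,\lambda,\sigma$ and a bound on $\|\beta^*\|$. Intersect $\mathcal E$ with three events:

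- The singular values of $X$ lie in $[\sqrt p/2,\,2\sqrt p]$.
- The initial residual satisfies $\|y-X\tilde\beta\|\ge n\tilde\tau/2$.
- Either $\ell=0$ or $\|g\|_\infty\le5\sqrt{\log p}$.

Standard Gaussian bounds and Lemma 4 show that the intersection has probability at least $1-p^{-8}$. We claim that on it

$$\|\hat\beta\|\le(1-1/p)\|\tilde\beta\|+K.\tag{13}$$

*Case 1: every $\hat\beta_j$ lies between $0$ and $\tilde\beta_j$.* Then $\|\hat\beta\|^2\le\|\tilde\beta\|^2-\|\hat\beta-\tilde\beta\|^2$. The KKT bound $\|X^\top(y-X\hat\beta)\|_\infty\le n\lambda$ gives $\ell\le2n\lambda$. Hence

$$\|\hat\beta-\tilde\beta\|\ge\frac{n\tilde\tau/2-2n\lambda}{2\sqrt p}\ge\frac15\sqrt{\frac np}\,\|\tilde\beta\|$$

whenever $\|\tilde\beta\|\ge K$. This proves (13).

*Case 2: some $\hat\beta_j$ does not lie between $0$ and $\tilde\beta_j$.* Then $\hat\beta$ does not minimize $R$, so $\ell>0$. If $\kappa\ge2$ or $\tau\le\max\{\sigma,\|\beta^*\|\}$, (13) is immediate. Otherwise, (3) and (4) at that coordinate give

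$$t\le|g_j+\beta_j^*/\tau|\le6\sqrt{\log p},$$

so Lemma 5(c) applies.

Put $q=\bar\Phi(\rho t)$. The condition $r\ge1$ implies $\rho_+^2\le\log L/L$. Since $\log p=L+\log n$ and $\log L=o(\log n)$, we get $\rho_+^2t^2=o(\log n)$. Thus $q\ge n^{-o(1)}$.

Let $t_1$ solve $\gamma(t_1)=1+\epsilon$. Then $t\ge t_1$ and $\sqrt{2L}-1\le t_1\le\sqrt{2L}$. Also $\bar\Phi(\rho t_1)\ge\min\{1/2,r/L\}\ge(1+2\epsilon)/L$. Monotonicity of $\bar\Phi(t)/\bar\Phi(\rho t)$ gives

$$G\le\frac{2\gamma(t_1)}{t_1^2\,\bar\Phi(\rho t_1)}\,q\le(1-c)q$$

for some $c=c(\epsilon)>0$. By (5) and $\tau\ge\sigma$,

$$D+\frac{\|\Delta_S\|^2}{n\tau^2}\ge\frac{q\|\Delta\|^2}{n\tau^2}\ge q\Big(\kappa^2-\frac1n\Big).$$

Substitution in (7) yields $(1-q)(\kappa^2-1)\ge cq-O(n^{-1/4})$. So $\kappa^2\ge1+n^{-1/4}$. Since $|\sqrt n\,\tau(\beta)-\|\beta\||\le K$ for every $\beta$, (13) follows.

For every realization, comparing (2) with its value at zero gives

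$$\|\hat\beta\|\le\|\hat\beta\|_1\le2\sqrt p\,\|\tilde\beta\|+\|y\|^2/(2n\lambda).\tag{14}$$

Use (14) on the exceptional event. Minkowski's inequality gives

$$\big(E[\|\hat\beta\|^2\mid\tilde\beta]\big)^{1/2}\le\big(1-p^{-1}+2p^{-7/2}\big)\|\tilde\beta\|+K.$$

Iterating proves the theorem. Each step used only the sparsity and the norm of the current $\beta^*$, so drift is covered. ∎

### B.6 Proof of Theorem 2

(ii) The stated $\hat\beta_0$ satisfies $\tau(\hat\beta_0)>\max\{\lambda,L\sigma/\sqrt n\}$. Its nonzero normalized errors are at most $L^{-1/2}$, so $H(\hat\beta_0)=O(\sqrt L)$. It is therefore an interior point of

$$\mathcal F_1=\mathcal F\cap\big\{\beta:\tau(\beta)\ge\max\{\lambda,L\sigma/\sqrt n\}\big\}.$$

Apply case (I) of Proposition 7 repeatedly. The total failure probability is at most $k_{\max}e^{-B}\to0$. On $\mathcal F_1$, we have $\|\beta-\beta^*\|^2=n\tau(\beta)^2(1-O(L^{-2}))$, which gives the claim.

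(i) We first show that the law of $\hat\beta_p$ has full support. Let $a$ be in the support of the law of $\hat\beta_{k-1}$. Consider a design whose $j$th column $X_j$ has squared norm $n$ and whose other columns vanish, and take $y=cX_j$. Since $\rho>0$, the update from $a$ is unique. It changes only coordinate $j$, to $T_\lambda(c;a_j)$, which can be any real number.

By (14) and continuity of the objective, all minimizers for nearby $(X,y,a)$ are near this one. The batch has a positive density and is independent of the past. So the support at step $k$ contains every modification of $a$ in one coordinate. After $p$ steps, it is $\mathbb R^p$.

Hence $P(\hat\beta_p\in\mathcal F_1)>0$. Proposition 7 gives $c_0>0$ such that, for all $k$,

$$E\|\hat\beta_{p+k}-\beta^*\|^2\ge c_0\Big[(1-e^{-B})\,e^{(1-r-o(1))/L}\Big]^k.$$

Since $e^{-B}=o(1/L)$, the assertion follows. ∎

### B.7 Proof of Theorem 3

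Let $\tau_0=\sigma/\sqrt n$. We have $\tau(\beta)\ge\tau_0$ for all $\beta$, $\lambda/\tau_0=A\sqrt{2L}$, and $1-\rho^2=4\alpha(1-\alpha)$.

(i) We show that the conditions

$$\|\Delta\|^2\le\sigma^2e^{-\zeta L},\qquad\|\Delta\|_\infty\le2B\tau_0$$

pass from $\Delta$ to $e$ on $\mathcal E$. They hold initially, so a union bound then finishes the proof.

These conditions imply $\kappa\le2$, and Lemma 6 gives $t\le B^2$. By (7), $\tau\sim\tau_0$. Hence $\|e\|_\infty\le2B\tau_0$ by Lemma 6, and (8) gives $t\ge(A-o(1))\sqrt{2L}$.

We also have $t=O(\sqrt L)$. Indeed, suppose that $t\ge4\sqrt L/\rho$. Separating the indices with $\kappa u_j>\rho t/2$ gives

$$V\le\frac1n\sum\bar\Phi(\rho t-\kappa u_j)\le e^L\bar\Phi(\rho t/2)+\frac{16}{\rho^2t^2}=o(1).$$

Since $\gamma=o(1)$ as well, (8) forces $t\sim A\sqrt{2L}$.

Thus $q=\bar\Phi(\rho t)\ge e^{-O(L)}=n^{-o(1)}$. Moreover,

$$G/q\le\exp\big(L-(1-\rho^2)t^2/2\big)=o(e^{-\zeta L}).$$

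By (5) and (7),

$$\|e\|^2\le(1-q)\|\Delta\|^2+n\tau^2\big(G+O(n^{-1/4})\big)\le(1-q+o(q))\,\sigma^2e^{-\zeta L}\le\sigma^2e^{-\zeta L}.$$

(ii) We have $\beta^*\in\mathcal F$. Case (II) of Proposition 7 applies at every step, with $\max\{A,1\}$ in place of $A$. Except with probability $k_{\max}e^{-B}$, the sequence stays in $\mathcal F$ and each step increases $\log\tau^2$ by at least

$$\exp\big(-((A^2-1)_++o(1))L\big).$$

A total increase of $2\log L$ brings it into $\mathcal F_1$. This happens at a time $k_0\le(p/n)^{(A^2-1)_++o(1)}$. From then on, case (I) applies with $r=o(1)$ and gives the exponential lower bound.

Finally, let $A>1$. While $\tilde\tau^2\le(1+1/L)\tau_0^2$, we have $\omega\sim A\sqrt{2L}$. Each step then increases $\log\tau^2$ by only $\exp(-(A^2-1+o(1))L)$. Leaving this range takes at least $(p/n)^{A^2-1-o(1)}$ steps. ∎
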